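# Learning Dynamical Directed Acyclic Graphs from One Trajectory under Arbitrary Noise Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamical directed acyclic graph (DDAG) is an acyclic network of linear filters driven by unobserved, independent, stationary Gaussian noise sources with a common spectrum. Existing guarantees for learning a DDAG assume a well-conditioned spectral density matrix and geometrically decaying correlations, and they require a trajectory much longer than the correlation time. We show that neither assumption is needed. Suppose there are $p$ nodes, at most $q$ parents per node, edge filters of memory $L$, and a fixed normalized edge strength. Then the graph can be recovered from $O(q\log(ep/q)+qL)$ consecutive samples, uniformly over **all** noise spectra of infinite support and all filter gains. The noise may have long memory, be band-limited, or fail to be ergodic. Up to a factor $\log q$ in the first term, this many samples are necessary even for white noise.

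The estimator replaces periodograms by log-determinants of Toeplitz matrices of the data. We prove that these concentrate at the rate of independent samples for every stationary Gaussian process. The unknown filters are integrated out with the help of the Ohsawa–Takegoshi extension theorem.

## 1 Introduction

Recovering which agents in a network drive which others, from passive recordings alone, is a basic task in neuroscience, climate science and finance. Such recordings are often strongly correlated in time, and the correlation time can exceed the length of the record.

Veedu, Deka and Salapaka (2024) gave the first finite-sample analysis of this task for a linear dynamical system (LDS) on a directed acyclic graph (DAG) whose noise sources share a power spectral density (PSD). Their method averages periodograms over $n\asymp q\log(p/q)$ records. It assumes that the PSD matrix has eigenvalues in $[1/M,M]$ and that correlations decay geometrically. If $\tau$ is the correlation time, each record needs length of order $\tau^2$. The total observation time is therefore of order $\tau^2q\log(p/q)$, multiplied by a power of $M$.

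Some dependence on $\tau$ looks unavoidable, because even the variance of a stationary process cannot be estimated from a record shorter than its correlation time. We show that the graph can be learned from such a record.

### 1.1 Related Work

**Static DAG Learning:** Equal noise variances make a Gaussian DAG identifiable (Peters and Bühlmann, 2014), and conditional variances reveal its ordering (Chen et al., 2019). Gao et al. (2022) obtained the rate $q\log(p/q)$ under eigenvalue bounds. Daskalakis et al. (2025) removed the dependence on the condition number, and Shin et al. (2026) gave an efficient method with nearly this rate under eigenvalue bounds. All of these results use independent samples.

**LDS Learning:** Finite-sample results for correlated data assume bounded spectra or decaying correlations (Basu and Michailidis, 2015; Doddi et al., 2022; Veedu et al., 2024). Tugnait (2026) allows long memory in undirected graphs, under a prescribed polynomial decay. Guarantees without mixing are known for systems with white inputs (Simchowitz et al., 2018) and for Glauber dynamics (Shen et al., 2026; Tirukkonda and Dasarathy, 2026). They rely on the fresh randomness injected at each step. Here there may be none, since band-limited noise is determined by its past. Preinerstorfer and Pötscher (2016) show that standard autocorrelation-robust tests break down when the noise spectrum is unrestricted.

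**Contribution:** Let $\gamma$ be the conditional PSD deficit of Veedu et al. (2024), measured relative to the noise. Theorem 4.5 shows that one trajectory of length

$$T=O\Big(\gamma^{-2}\big[q\log(ep/q)+qL\log(e/\gamma)+\log(1/\delta)\big]\Big)$$

determines the DDAG with probability $1-\delta$. The implied constant is absolute, and the algorithm knows nothing about the noise spectrum. Theorem 5.1 gives a lower bound for white noise. For fixed $q$ and $\gamma$, both bounds have order $\log p+L$, so arbitrary unknown temporal correlation costs at most a constant factor. Slow poles in the edge filters cost only a logarithm of their time constant (Corollary 4.7).

The proof rests on one observation. On a window of length $T$, any stationary Gaussian process is a sum of $O(T)$ independent sinusoids, and each complex exponential enters a Toeplitz determinant affinely. The logarithm of the determinant therefore fluctuates by $O(\sqrt T)$, however the frequencies cluster and however unequal their powers are.

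Several ingredients come from earlier work. The top-down ordering is due to Chen et al. (2019). Testing candidate parent sets against one another follows Misra et al. (2020) and Daskalakis et al. (2025). Controlling a Gaussian log-determinant one block at a time appears in Barvinok (1999). The use of circular symmetry in Lemma 4.3 is familiar from complex versions of Prékopa's theorem (Berndtsson, 1998).

Section 2 describes the model, and Section 3 the statistic and the algorithm. Sections 4 and 5 give the upper and lower bounds. Longer proofs are in the Supplementary Material.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $\|\cdot\|_*$ the sum of singular values. $Y^*$ is the conjugate transpose and $\mathbf 1_j$ the $j$th coordinate row vector. A filter $h$ is identified with $h(\omega)=\sum_t h(t)e^{-i\omega t}$, and $\star$ denotes convolution. The operator $\operatorname{av}$ averages uniformly over the angles $\psi$. A complex random vector is *circular* if its law is unchanged by multiplication by any $e^{i\psi}$. The symbols $C,C_0,C_1\ge1$ and $c_0>0$ are absolute constants, and $C$ may change from line to line.

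## 2 System Model of DDAG

**DDAG terminology:** Let $G$ be a DAG on $V=\{1,\dots,p\}$. Write $pa(j)$ for the parents of $j$, and $nd(j)$ for the nodes other than $j$ that cannot be reached from $j$. A *source* has no parents. A set is *ancestral* if it contains the parents of all its members. If $A$ is ancestral and $j\notin A$, then $A\subseteq nd(j)$.

**LDS with a common noise spectrum:** The states obey

$$x_j=\sum_{l\in pa(j)}H_{jl}\star x_l+e_j,\qquad j\in V. \tag{1}$$

The filters are real and absolutely summable, and $H_{jl}=0$ for $l\notin pa(j)$. The $e_j$ are independent, real, centered, stationary Gaussian sequences with

$$\mathbb E\,e_j(t)e_j(0)=\int e^{i\omega t}\,d\mu(\omega).$$

Here $\mu$ is **any** finite symmetric measure on the circle with infinite support. Every nonzero PSD $\sigma$ is allowed, through $d\mu=\sigma\,d\omega/2\pi$. Finite support is excluded because the whole trajectory would then depend on finitely many random variables.

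Let $B(\omega)=(I-H(\omega))^{-1}$, and let $B_S$ consist of its rows indexed by $S$. The normalized conditional PSD is

$$f(j,S)(\omega)=\min_{w\in\mathbb C^S}|B_j(\omega)-wB_S(\omega)|^2 .$$

This is the conditional PSD of Veedu et al. (2024) divided by $\sigma$, and it does not depend on $\mu$. Inequalities between functions of $\omega$ are meant at every frequency. Let $\mathcal P_S$ be the space of real row filters with inputs indexed by $S$ and lags $|t|<L$.

**Definition 2.1.** For $0<\gamma\le1$, the class $\mathcal H_{p,q}(\gamma,L)$ consists of the systems (1), with arbitrary $\mu$, such that for every $j$:

1. $|pa(j)|\le q$;
2. $f(j,S)\ge1+\gamma$ whenever $S\subseteq nd(j)$ and $pa(j)\not\subseteq S$;
3. some $h\in\mathcal P_{pa(j)}$ satisfies $|(H_{j,pa(j)}-h)B_{pa(j)}|^2\le c_0\gamma^3$.

Condition 3 holds whenever the edge filters have lags $|t|<L$, whatever their gains. Condition 2 follows from a lower bound on normalized edge strengths.

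**Lemma 2.2.** If $S\subseteq nd(j)$, then $f(j,S)\ge1$. If in addition $l\in pa(j)\setminus S$, then

$$f(j,S)\ge1+\frac{|H_{jl}|^2}{1+\sum_{j'}|H_{j'l}|^2}.$$

*Proof.* Pad $w$ with zeros. Then $B_j-wB_S=\mathbf 1_j+\xi$, where $\xi=(H_j-w)B$. Rows of $B$ indexed by $nd(j)$ vanish in column $j$, so $\xi_j=0$ and $|B_j-wB_S|^2=1+|\xi|^2$. The $l$th entry of $\xi(I-H)$ is $H_{jl}$. Apply the Cauchy–Schwarz inequality. ∎

**Sampling strategy:** We observe one trajectory $x(t)$, $|t|\le k+L-2$, of length $T=2k+2L-3$.

**Remark 2.3.** Averaged periodograms cannot order the nodes uniformly in $\mu$. Let $x_1=e_1$ and $x_2=x_1+e_2$, and compare the two nodes by any fixed nonzero positive semidefinite quadratic form in their $T$ samples. Let $\mu$ concentrate at frequencies $\pm\omega_0$ on whose sinusoids the form does not vanish identically. The difference of the two values converges in law to $\sum_{s\le2}\lambda_s[(\xi_s+\xi'_s)^2-\xi_s^2]$, with independent standard Gaussians and $\lambda_s\ge0$ not both zero. Each bracket is negative with probability $\arctan(2)/\pi>0.35$. For every $T$, some spectrum therefore produces the wrong order with probability above $0.12$.

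## 3 Reconstructing DDAGs from Toeplitz Determinants

### 3.1 The Log-Determinant Statistic

For a complex sequence $y$, let $D(y)=\det[y(s-t)]_{s,t=1}^k$. For a pair $r=(r_1,r_2)^\top$ of real sequences, define

$$\ell(r)=\log|D(y)|,\qquad y(t)=r_1(t)+i\,r_2(-t). \tag{2}$$

The time reversal of $r_2$ is needed for Lemma 3.2(c).

A *relative spectrum* is a bounded Borel function $\Phi$ with positive semidefinite $2\times2$ values and $\Phi(-\omega)=\overline{\Phi(\omega)}$. It defines a centered stationary Gaussian pair through $\mathbb E\,r(t)r(0)^\top=\int e^{i\omega t}\Phi\,d\mu$. A filtered pair $r=Y\star e$ has $\Phi=YY^*$. Put

$$\mathcal L(\Phi)=\mathbb E\,\ell(r)\in[-\infty,\infty),\qquad F(\varphi)=\mathcal L(\varphi I).$$

Scalar functions $\varphi$ are always bounded, Borel, even and nonnegative. The functional $F$ depends on $\mu$ and is unknown to the learner.

Define the real-linear map $J(z_1,z_2)=(z_1+i\bar z_2,\ \bar z_1+iz_2)$ on $\mathbb C^2$. It satisfies $|Jz|^2=2|z|^2$.

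**Lemma 3.1.** Given $s$ relative spectra, there are $m\le8sk$ frequencies $\omega_\nu$ and a polynomial $P$ on $(\mathbb C^2)^m$ such that, for each of the given spectra $\Phi$,

$$\ell(r)\overset{d}{=}\log|P(Jz_1,\dots,Jz_m)|,\qquad z_\nu=\Phi(\omega_\nu)^{1/2}g_\nu .$$

The $g_\nu$ are independent standard circular Gaussian vectors in $\mathbb C^2$. The polynomial $P$ is homogeneous of degree $k$ and affine in each of its $2m$ variables.

*Proof.* By the theorem of Richter (1957), the integrals of $N$ real integrable functions against a positive measure are reproduced by a positive measure with at most $N$ atoms. Apply it to the entries of $\operatorname{Re}(e^{i\omega t}\Phi)$, for $0\le t\le2k-2$ and all the given $\Phi$. This gives atoms $\omega_\nu$ with weights $w_\nu$. On $|t|<k$, the pair $r$ has the same covariance, and hence the same law, as

$$\sum_\nu\sqrt{w_\nu/2}\,\big(e^{i\omega_\nu t}z_\nu+e^{-i\omega_\nu t}\bar z_\nu\big).$$

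With $v_\nu=(e^{i\omega_\nu t})_{t=1}^k$, take

$$P(u)=\det\sum_\nu\sqrt{w_\nu/2}\,\big(u_{\nu1}v_\nu v_\nu^*+u_{\nu2}\bar v_\nu\bar v_\nu^*\big).$$

Each variable multiplies a matrix of rank one, so $P$ is affine in it. ∎

**Lemma 3.2.** The following hold for every $\mu$.

**(a)** $F(\lambda\varphi)=F(\varphi)+\frac k2\log\lambda$ for $\lambda>0$, and $\mathcal L(\Phi)\le\mathcal L(\Phi+\varphi I)$. On functions bounded away from zero, $F$ is finite and $|F(\varphi)-F(\varphi')|\le\frac k2\sup|\log(\varphi/\varphi')|$.

**(b)** Let $\psi\mapsto\varphi_\psi$ be continuous in the supremum norm on a torus, and let $\varphi$ be bounded away from zero. If $\operatorname{av}\log\varphi_\psi\ge\log\varphi$, then $\operatorname{av}F(\varphi_\psi)\ge F(\varphi)$.

**(c)** $\mathcal L(YY^*)\ge F\big(\tfrac14\|Y\|_*^2\big)$.

The proof is in Section S1.

### 3.2 Topological Ordering and Identification of the Parents

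A *candidate* is a triple $\mathbf c=(a,j,S)$ with $j\notin S\cup\{a\}$ and $|S|\le q$. It is *exact* if $a$ is a source and $pa(j)\subseteq S$. Define

$$\kappa_{\mathbf c}=\tfrac14\Big[f(a,\emptyset)+f(j,S)+2\sqrt{f(a,\emptyset)\,f(j,S\cup\{a\})}\Big].$$

Call $\mathbf c$ *admissible* if $\kappa_{\mathbf c}\ge1$, and *deficient* if $\kappa_{\mathbf c}\ge1+\gamma/4$. For a two-element set $A_0\subseteq A$, the algorithm uses the lists

$$\mathcal C_0=\{(a,j,\{a\}):a\ne j\},\qquad \mathcal C(A)=\{(a,j,S):a\in A_0,\ j\notin A,\ S\subseteq A,\ |S|\le q\}.$$

**Lemma 3.3.** Let $A_0\subseteq A\ne V$ both be ancestral. Each of the two lists consists of admissible candidates and contains an exact one. A member of $\mathcal C_0$ is deficient if $\{a,j\}$ is not ancestral. A member of $\mathcal C(A)$ is deficient if it is not exact.

*Proof.* In $\mathcal C_0$ we have $\kappa_{\mathbf c}^2\ge f(a,\emptyset)f(j,\{a\})$. This product is the Gram determinant of $B_a$ and $B_j$, so it is symmetric in $a$ and $j$. We may therefore assume $a\in nd(j)$ when bounding it. Both factors are then at least $1$. Unless $\{a,j\}$ is ancestral, one is at least $1+\gamma\ge(1+\gamma/4)^2$. The first two nodes of a topological order give an exact candidate.

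In $\mathcal C(A)$ we have $S\cup\{a\}\subseteq nd(j)$, so all three values of $f$ in $\kappa_{\mathbf c}$ are at least $1$. If $\mathbf c$ is not exact, $f(a,\emptyset)$ or $f(j,S)$ is at least $1+\gamma$. Finally, $A_0$ contains a source, and some $j\notin A$ has $pa(j)\subseteq A$. ∎

For an exact candidate, $(x_a,\ x_j-h\star x_S)$ is close to a pair of independent noises for a suitable $h$. Minimizing $\ell$ over $h$ would not detect this, because the determinant can vanish at a wrong filter. We integrate over $h$ instead.

Let $\mathbf c=(a,j,S)$ and $\mathbf c'=(a',j',S')$. For $v=(h_0,h_1,h_2,h_3)\in\mathcal P_S^2\times\mathcal P_{S'}^2$ and $\mathbf n(\psi)=(\cos\psi,\sin\psi)^\top$, set

$$r_{v,\psi}=\begin{pmatrix}x_a\\ x_j-h_0\star x_S\end{pmatrix}+\mathbf n(\psi_1)\,h_1\star x_S+\mathbf n(\psi_2)\,h_2\star x_{S'}+\mathbf n(\psi_3)\,h_3\star x_{S'} . \tag{3}$$

Let $\theta=\gamma/(250C_0)$, with $C_0$ from Theorem 4.1, and define

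$$Z(\mathbf c,\mathbf c')=\int e^{-\theta\operatorname{av}\ell(r_{v,\psi})}\,dv,\qquad s(\mathbf c,\mathbf c')=-\frac{\log Z(\mathbf c,\mathbf c')}{\theta k}. \tag{4}$$

Here $dv$ is Lebesgue measure on the filter coefficients, or a unit mass if there are none. The integral contains an unknown volume factor, which depends on $\mu$ and on the gains. The extra filters $h_1,h_2,h_3$ make this factor essentially the same in $Z(\mathbf c,\mathbf c')$ and $Z(\mathbf c',\mathbf c)$.

We say that $\mathbf c$ *beats* $\mathbf c'$ if $s(\mathbf c',\mathbf c)-s(\mathbf c,\mathbf c')>\gamma/20$. A member of a list is *unbeaten* if no member of that list beats it.

> **Algorithm 1** (Reconstruction). *Input:* the trajectory, $q$, $L$, $\gamma$.
>
> 1. Choose an unbeaten $(a,j,\{a\})\in\mathcal C_0$. Set $A=A_0=\{a,j\}$.
> 2. While $A\ne V$, choose an unbeaten $(a,j,S)\in\mathcal C(A)$ with $|S|$ smallest. Set $\widehat{pa}(j)=S$ and add $j$ to $A$.
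> 3. For $a\in A_0$, set $\widehat{pa}(a)=\emptyset$ if $a$ is the first entry of an unbeaten member of $\mathcal C(A_0)$. Otherwise set $\widehat{pa}(a)=A_0\setminus\{a\}$.
> 4. Return the graph $\widehat G$ with these parent sets. If a required choice was impossible, return the empty graph.

**Lemma 3.4.** Let $p\ge3$. Suppose that for all admissible $\mathbf c,\mathbf c'$ there is a number $s_0$, symmetric in $\mathbf c$ and $\mathbf c'$, such that

$$s(\mathbf c,\mathbf c')-s_0\ \begin{cases}\ge-\gamma/50&\text{always},\\ \ge4\gamma/50&\text{if }\mathbf c\text{ is deficient},\\ \le\gamma/50&\text{if }\mathbf c\text{ is exact}.\end{cases} \tag{5}$$

Then $\widehat G=G$.

*Proof.* We have $2\gamma/50<\gamma/20<3\gamma/50$. Among admissible candidates, an exact one is therefore never beaten, and it beats every deficient one. By Lemma 3.3, $A_0$ is ancestral. Whenever $A$ is ancestral, the unbeaten members of $\mathcal C(A)$ are precisely the exact ones. Step 2 thus selects $S=pa(j)$ and keeps $A$ ancestral. Step 3 identifies the sources in $A_0$. A member of $A_0$ that is not a source has the other member as its only parent. ∎

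## 4 Finite Sample Analysis

### 4.1 Non-Asymptotic Bounds for the Log-Determinant

**Theorem 4.1.** For every $\mu$, every $k$ and every relative spectrum with $\mathcal L(\Phi)>-\infty$,

$$\mathbb E\exp\big(\lambda[\ell(r)-\mathcal L(\Phi)]\big)\le\exp(C_0k\lambda^2),\qquad|\lambda|\le1/4 .$$

For example, suppose $y$ and $y'$ are real stationary Gaussian sequences with spectral measures $\mu$ and $\alpha^2\mu$. Then $|D(y')/D(y)|^{1/k}$ estimates $|\alpha|$ with relative error $O_P(k^{-1/2})$, uniformly in $\mu$. Neither variance can be estimated uniformly.

The next lemma is an upper bound to accompany Lemma 3.2(c).

**Lemma 4.2.** Let $Y=Y_\circ+Y'$, where $Y_\circ Y_\circ^*=I$ and $\|Y'\|^2\le\varphi$. For every $K\ge4$,

$$\mathcal L(YY^*)\le F(1+K^2\varphi)+C_1k/K .$$

To compare integrals over filters, we need to know that an off-center integral cannot be much larger than a centered one. For an even convex exponent, this follows from the inequality of Anderson (1955). Our exponent is not convex, but it is plurisubharmonic, that is, subharmonic on every complex line.

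**Lemma 4.3.** Let $\Psi$ be continuous and plurisubharmonic on $\mathbb C\times\mathbb C^d$, with $\Psi(e^{i\psi}t,e^{i\psi}z)=\Psi(t,z)$. Then

$$\int e^{-\Psi(1,z)}dz\le(d+1)\int e^{-\Psi(0,z)}dz .$$

These three results are proved in Sections S2 and S3.

### 4.2 Sample Complexity: Upper Bound

**Lemma 4.4.** Let $k\ge C\gamma^{-2}qL\log(e/\gamma)$. For admissible $\mathbf c,\mathbf c'$ there is a deterministic $s_0$, symmetric in $\mathbf c$ and $\mathbf c'$, such that (5) holds with probability at least $1-2e^{-\gamma^2k/C}$.

The proof is in Section S4. The main theorem follows.

**Theorem 4.5.** Let $p\ge3$, $1\le q<p$ and $0<\delta<1$. For every system in $\mathcal H_{p,q}(\gamma,L)$, Algorithm 1 satisfies $\mathbb P(\widehat G\ne G)\le\delta$ whenever

$$T\ge\frac{C}{\gamma^2}\Big(q\log\frac{ep}{q}+qL\log\frac e\gamma+\log\frac1\delta\Big). \tag{6}$$

*Proof.* There are at most $p^2(ep/q)^q$ candidates, and $\log p\le q\log(ep/q)$. Apply Lemma 4.4 with a union bound over ordered pairs of admissible candidates. Then apply Lemma 3.4. ∎

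Passing every node through the same nonzero finite filter changes only $\mu$. For finite edge filters, the theorem therefore also covers polynomial trends and integrated noise of known order, after differencing.

The following consequences are proved in Section S5.

**Corollary 4.6.** Consider the class of Veedu et al. (2024). There the PSD matrix satisfies $M^{-1}I\preceq\Phi_x\preceq MI$, every edge has $|H_{jl}|\ge\beta$, and $\|\mathbb E\,x(t)x(0)^\top\|\le C_x\rho^{-|t|}$. Put $\tau=\rho/(\rho-1)$. For fixed $M,\beta,C_x,\delta$, a trajectory of length $O(q\log(ep/q)+q\tau\log(e\tau))$ suffices.

**Corollary 4.7.** Assume conditions 1 and 2 of Definition 2.1. Suppose $H_{j,pa(j)}=b_j/\alpha_j$, where $b_j\in\mathcal P_{pa(j)}$ and $\alpha_j(\omega)=\prod_{s=1}^L(1-\lambda_{js}e^{-i\omega})$ has real coefficients. Suppose also that $|\lambda_{js}|\le1-1/\tau$ and $|B_j|^2\le\Lambda$, for known $\tau,\Lambda\ge1$. Then, for every $\mu$, the graph can be recovered with probability $1-\delta$ once the right side of (6) is increased by $C\gamma^{-2}L\log(L\tau\Lambda)$.

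## 5 Sample Complexity: Lower Bound

**Theorem 5.1.** Let $p\ge8$ and $1\le q\le p/2$. Suppose an estimator based on $T$ consecutive samples has error probability at most $1/4$ for every system in $\mathcal H_{p,q}(\gamma,L)$ with unit white noise. Then

$$T\ge\frac1C\left(\frac{q\log(ep/q)}{\log(1+q\gamma)}+qL+\frac{\log p}{\gamma^2}\right).$$

The proof is in Section S6. The first and third terms use standard static ensembles, and the third also appears in Daskalakis et al. (2025).

For fixed $\gamma$, Theorems 4.5 and 5.1 agree up to a factor $\log(1+q)$ in the first term. For fixed $q$ and $L$, and $\gamma\ge1/p$, they give the exact order $\gamma^{-2}\log p$.

## Conclusion

When the noise sources of a DDAG share a spectrum, the graph can be learned in a time that does not depend on that spectrum or on the gains of the network. This time is nearly the one required for white noise.

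The result is information-theoretic. Algorithm 1 searches over parent sets and evaluates integrals of dimension $O(qL)$, and we do not claim that it is efficient. The proof uses Gaussianity and exact observations. For nearly degenerate noise, much of the information lies in the low-order digits of the samples. The factor $\log q$, and the optimal dependence on $\gamma$ for growing $q$ or $L$, are not settled here.

---

# Supplementary Material

We use two facts about polynomials. First, $\log|P|$ is plurisubharmonic for every complex polynomial $P$, so

$$\operatorname{av}\log|P(y+e^{i\psi}y')|\ge\log|P(y)|. \tag{7}$$

In particular, adding an independent circular Gaussian vector to a Gaussian vector $y$ cannot decrease $\mathbb E\log|P(y)|$.

Second, let $U$ be a real polynomial of degree at most $n$ in Gaussian variables, with $\mathbb EU^2=1$. Carbery and Wright (2001, Theorem 8) show that

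$$\mathbb P(|U|\le t)\le Cn\,t^{1/n}. \tag{8}$$

For complex $U$, apply this to whichever of its real and imaginary parts has the larger norm. It follows that $\log|U|$ is integrable unless $U$ vanishes almost surely.

## S1 Proof of Lemma 3.2

**(a)** The scaling identity holds because $D$ is homogeneous of degree $k$. Under the spectrum $\varphi I$, the real and imaginary parts of $y$ in (2) are independent and identically distributed, so $y$ is circular. Monotonicity now follows from (7). Since $\mu$ has infinite support, its Toeplitz covariance matrices are positive definite. Hence $F(1)$ is finite, by (8). Scaling and monotonicity give the remaining claims.

**(b)** Let $\varphi_0,\varphi_1$ be bounded away from zero. Apply Lemma 3.1 to $\varphi_0I$, $\varphi_1I$ and $\sqrt{\varphi_0\varphi_1}\,I$. The vectors $u_\nu=Jg_\nu$ are independent and circular, because $J/\sqrt2$ is a real isometry. The function

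$$\zeta\mapsto\mathbb E\log\Big|P\Big(\big(\varphi_0(\omega_\nu)^{(1-\zeta)/2}\varphi_1(\omega_\nu)^{\zeta/2}u_\nu\big)_\nu\Big)\Big|$$

is subharmonic on $\mathbb C$ and depends only on $\operatorname{Re}\zeta$. It is therefore convex in $\operatorname{Re}\zeta$, which gives

$$2F(\sqrt{\varphi_0\varphi_1})\le F(\varphi_0)+F(\varphi_1).$$

Together with (a), this shows that $F\circ\exp$ is convex and Lipschitz on bounded even Borel functions. For $\eta>0$, Jensen's inequality yields

$$\operatorname{av}F(\varphi_\psi+\eta)\ge F\big(\exp\operatorname{av}\log(\varphi_\psi+\eta)\big)\ge F(\varphi).$$

Write $F(\varphi_\psi+\eta)=\mathbb E\log|D(y+\sqrt\eta\,y')|$ with $y,y'$ independent. By the reverse Fatou lemma and monotonicity, this decreases to $F(\varphi_\psi)$ as $\eta\downarrow0$. Monotone convergence proves (b).

**(c)** Write

$$R=(YY^*)^{1/2}=\begin{pmatrix}\chi+a&b\\ \bar b&\chi-a\end{pmatrix},\qquad\chi=\tfrac12\|Y\|_*,\quad a\in\mathbb R .$$

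For $u=Jg$, direct substitution gives

$$J(Rg)=\chi u+N\bar u,\qquad N=\begin{pmatrix}ib&a\\ a&i\bar b\end{pmatrix}.$$

Apply Lemma 3.1 to $YY^*$ and $\chi^2I$, and let the subscript $\nu$ denote evaluation at $\omega_\nu$. Replacing every $u_\nu$ by $e^{i\psi}u_\nu$ preserves the law. By homogeneity and (7),

$$\mathcal L(YY^*)=\mathbb E\operatorname{av}\log\big|P\big((\chi_\nu u_\nu+e^{-2i\psi}N_\nu\bar u_\nu)_\nu\big)\big|\ge\mathbb E\log\big|P\big((\chi_\nu u_\nu)_\nu\big)\big|=F(\chi^2).\qquad∎$$

## S2 Proofs of Theorem 4.1 and Lemma 4.2

**Theorem 4.1.** Let $U$ be a nonzero complex polynomial of degree at most two in a standard Gaussian vector. After normalizing so that $\mathbb E|U|^2=1$, inequality (8) and Markov's inequality give $\mathbb P(|\log|U||>t)\le Ce^{-t/2}$. Consequently, whatever the normalization,

$$\mathbb E\exp\big(\lambda[\log|U|-\mathbb E\log|U|]\big)\le e^{C\lambda^2},\qquad|\lambda|\le1/4. \tag{9}$$

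By Lemma 3.1, $\ell(r)$ has the law of $X=\log|\widetilde P(g_1,\dots,g_m)|$ with $m\le8k$. Here $\widetilde P$ has degree at most two in the four real coordinates of each $g_\nu$. It is nonzero because $\mathcal L(\Phi)>-\infty$.

Let $\mathbb E_\nu$ integrate out $g_\nu$ alone. The martingale differences of $X$ are $\Delta_\nu=\mathbb E[X-\mathbb E_\nu X\mid g_1,\dots,g_\nu]$. For almost every value of the other blocks, $\widetilde P$ is a nonzero polynomial in $g_\nu$. Jensen's inequality and (9) therefore give

$$\mathbb E[e^{\lambda\Delta_\nu}\mid g_1,\dots,g_{\nu-1}]\le\mathbb E\big[\mathbb E_\nu e^{\lambda(X-\mathbb E_\nu X)}\mid g_1,\dots,g_{\nu-1}\big]\le e^{C\lambda^2}.$$

Iterating over $\nu$ proves the theorem. ∎

**Lemma 4.2.** Put $\Phi_1=YY^*+K^2\varphi I$ and $\Phi_2=(1+K^2\varphi)I$. Lemma 3.2(a) gives $\mathcal L(YY^*)\le\mathcal L(\Phi_1)$. Also,

$$\|\Phi_1-\Phi_2\|\le2\sqrt\varphi+\varphi\le\frac2K(1+K^2\varphi).$$

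Represent both spectra by Lemma 3.1, with $m\le16k$. The eigenvalues of $\Phi_2^{-1}\Phi_1$ have the form $1+t$ with $|t|\le2/K\le1/2$. Each contributes $t-\log(1+t)\le t^2$ to the Kullback–Leibler (KL) divergence of the first law of $(z_\nu)$ from the second. That divergence is thus at most $128k/K^2$.

The entropy inequality $\mathbb E_1X\le\mathrm{KL}+\log\mathbb E_2e^X$ and Theorem 4.1 give

$$\lambda[\mathcal L(\Phi_1)-\mathcal L(\Phi_2)]\le128k/K^2+C_0k\lambda^2 .$$

Take $\lambda=1/K$ and $C_1=128+C_0$. ∎

## S3 Proof of Lemma 4.3

We use the theorem of Ohsawa and Takegoshi (1987), in the form given by Błocki (2013, Theorem 1). Let $\Omega\subseteq\{|t|<1\}\times\mathbb C^d$ be pseudoconvex, and let $\Psi$ be plurisubharmonic on $\Omega$. Then every holomorphic function $g$ on $\Omega\cap\{t=0\}$ has a holomorphic extension $\tilde g$ to $\Omega$ with

$$\int_\Omega|\tilde g|^2e^{-\Psi}\le\pi\int_{\Omega\cap\{t=0\}}|g|^2e^{-\Psi}.$$

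Take $\Omega=\{|t|<1,\ |z|<R\}$ and $g=1$. Both $\Omega$ and $\Psi$ are invariant under a common rotation of $(t,z)$, and

$$\operatorname{av}|\tilde g(e^{i\psi}t,e^{i\psi}z)|^2\ge|\tilde g(0,0)|^2=1 .$$

The left side of the extension inequality is therefore at least $\int_\Omega e^{-\Psi}$. Put $\mathcal I(t)=\int e^{-\Psi(t,z)}dz$ and let $R\to\infty$. This gives

$$\int_{|t|<1}\mathcal I(t)\,d^2t\le\pi\mathcal I(0).$$

For each $z$, the function $t\mapsto\Psi(t,tz)$ is subharmonic and radial, so it is nondecreasing in $|t|$. For $0<|t|<1$ it follows that

$$\mathcal I(t)=|t|^{2d}\int e^{-\Psi(t,tz)}dz\ge|t|^{2d}\mathcal I(1).$$

Since $\int_{|t|<1}|t|^{2d}d^2t=\pi/(d+1)$, the lemma follows. ∎

## S4 Proof of Lemma 4.4

We first show that the rotating terms in (3) cannot cancel the first term on average.

**Lemma S.1.** For $Y\in\mathbb C^{2\times p}$ and $\xi\in\mathbb C^{1\times p}$,

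$$\operatorname{av}\log\|Y+\mathbf n(\psi)\xi\|_*\ge\log\max\{\|Y\|_*,\ |\xi|/2\}.$$

*Proof.* Write $Y=RU$ with $R\succeq0$ and $UU^*=I$. Multiplying by $U^*$ does not increase $\|\cdot\|_*$. This norm also dominates the sum of the absolute diagonal entries in any orthonormal basis. In the basis $(1,\pm i)^\top/\sqrt2$, after conjugating one entry, we obtain

$$\|Y+\mathbf n(\psi)\xi\|_*\ge|R_++a_+e^{i\psi}|+|R_-+a_-e^{i\psi}| .$$

Here $a_\pm$ do not depend on $\psi$, $R_\pm\ge0$, and $R_++R_-=\|Y\|_*$. The logarithm of a sum of moduli of holomorphic functions is subharmonic. Hence the average is at least $\log\|Y\|_*$. If $\|Y\|_*<|\xi|/2$, the triangle inequality gives $\|Y+\mathbf n(\psi)\xi\|_*\ge|\xi|/2$ for every $\psi$. ∎

**Setup.** Put

$$\varepsilon=\gamma/250,\qquad b=\varepsilon/32,\qquad K=C_1/\varepsilon,\qquad c_0=1/(3\cdot250^3C_1^2),$$

so that $\theta=\varepsilon/C_0$. The variable $v$ has real dimension $2d$, where $d=(2L-1)(|S|+|S'|)\le4qL$. The hypothesis on $k$ ensures that

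$$d\log\max\{e/b,\ 5K^2\}\le\varepsilon\theta k, \tag{10}$$

and in particular $2d<\theta k$. Write $Q_S(h)=|hB_S|^2$, a function of $\omega$, and define

$$Q(v)=Q_S(h_0)+Q_S(h_1)+Q_{S'}(h_2)+Q_{S'}(h_3),$$

$$Z_0=\int e^{-\theta F(1+Q(v))}dv,\qquad s_0=-\frac{\log Z_0}{\theta k}.$$

The number $s_0$ is symmetric in $\mathbf c$ and $\mathbf c'$. Finally, let

$$\bar\ell(v)=\mathbb E\operatorname{av}\ell(r_{v,\psi}),\qquad\bar Z=\int e^{-\theta\bar\ell(v)}dv,\qquad\bar s=-\frac{\log\bar Z}{\theta k}.$$

**Step 1: $Z_0$ is finite.** Assume $d>0$, since otherwise there is nothing to prove. The matrix $B$ is invertible, so for $|v|=1$ the function $Q(v)$ has finitely many zeros. The Toeplitz covariance matrix of order $2k-1$ of the measure $Q(v)\mu$ is therefore positive definite. By compactness it dominates a fixed positive multiple of the identity, for all $|v|=1$. By (7) and (8), $F(Q(v))$ is bounded below on this sphere. Hence

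$$F(1+Q(v))\ge F(Q(v))\ge k\log|v|-O(1),$$

and $2d<\theta k$ gives $Z_0<\infty$. The $O(1)$ term depends on the system, but it is used only to prove finiteness.

**Step 2: lower bound on $\bar s$.** Suppose $\kappa_{\mathbf c}\ge\kappa$, where $\kappa\in\{1,1+\gamma/4\}$. Let $W(\omega)$ be the minimizer in the definition of $f(j,S)$. It is continuous and satisfies $W(-\omega)=\overline{W(\omega)}$.

The transfer function from $e$ to $r_{v,\psi}$ is $Y_\psi=Y_0+\sum_{s=1}^3\mathbf n(\psi_s)\xi_s$. The rows of $Y_0$ are $B_a$ and $B_j-h_0B_S$, and $(\xi_1,\xi_2,\xi_3)=(h_1B_S,h_2B_{S'},h_3B_{S'})$. We have

$$\operatorname{tr}Y_0Y_0^*=f(a,\emptyset)+f(j,S)+Q_S(h_0-W),\qquad\det Y_0Y_0^*\ge f(a,\emptyset)f(j,S\cup\{a\}).$$

Since $\|Y_0\|_*^2=\operatorname{tr}Y_0Y_0^*+2\sqrt{\det Y_0Y_0^*}$, it follows that

$$\tfrac14\|Y_0\|_*^2\ge\kappa+\tfrac14Q_S(h_0-W).$$

Applying Lemma S.1 to the three angles in turn gives $\operatorname{av}\log\|Y_\psi\|_*\ge\log\|Y_0\|_*$. Applying it to $\psi_s$ alone gives $\operatorname{av}\log\|Y_\psi\|_*\ge\log(|\xi_s|/2)$. A maximum dominates any convex combination, so

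$$\begin{aligned}\exp\operatorname{av}\log\big(\tfrac14\|Y_\psi\|_*^2\big)&\ge(1-3\varepsilon)\big(\kappa+\tfrac14Q_S(h_0-W)\big)+\frac{\varepsilon}{16}\sum_s|\xi_s|^2\\&\ge(1-3\varepsilon)\,\kappa\,\big(1+bQ^W(v)\big).\end{aligned}$$

Here $Q^W(v)$ is $Q(v)$ with $h_0$ replaced by $h_0-W$. Parts (c), (b) and (a) of Lemma 3.2 now give

$$\bar\ell(v)\ge\tfrac k2\log\big((1-3\varepsilon)\kappa\big)+F\big(1+bQ^W(v)\big). \tag{11}$$

It remains to remove the shift $W$. For each $\omega$, consider the real positive semidefinite quadratic form

$$\widetilde Q(t,h,h')=Q_S(h-tW)+Q_{S'}(h')\quad\text{on }\mathbb R\times\mathcal P_S\times\mathcal P_{S'} .$$

It is even in $\omega$. Extend it to a Hermitian form on $\mathbb C^{1+d}$ by $\widetilde Q(u+iu')=\widetilde Q(u)+\widetilde Q(u')$. For $z=(h_0+ih_1,\ h_2+ih_3)$ we then have $\widetilde Q(1,z)=Q^W(v)$ and $\widetilde Q(0,z)=Q(v)$.

For each $\omega$, the function $\log(1+b\widetilde Q)$ is plurisubharmonic. By Lemma 3.2(a) and (b), the function $\Psi=\theta F(1+b\widetilde Q)$ is continuous and satisfies the sub-mean inequality on complex lines. It is also rotation invariant. Lemma 4.3 and the substitution $v\mapsto v/\sqrt b$ give

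$$\int e^{-\theta F(1+bQ^W(v))}dv\le(d+1)\,b^{-d}Z_0\le(e/b)^dZ_0 .$$

Combine this with (10), (11) and $\frac12\log(1-3\varepsilon)\ge-2\varepsilon$. We obtain $0<\bar Z<\infty$ and

$$\bar s\ge s_0+\tfrac12\log\kappa-3\varepsilon. \tag{12}$$

**Step 3: upper bound on $\bar s$ for an exact candidate.** Let $h^\circ\in\mathcal P_S$ be the filter from condition 3 of Definition 2.1, padded with zeros, and put $v^\circ=(h^\circ,0,0,0)$. We have $B_a=\mathbf 1_a$ and $B_j=\mathbf 1_j+H_{j,pa(j)}B_{pa(j)}$. Thus $Y_\psi=Y_\circ+Y'$, where $Y_\circ$ has the orthonormal rows $\mathbf 1_a$ and $\mathbf 1_j$.

The matrix $Y'$ is a sum of five terms of rank at most one: the approximation error, the term in $h^\circ-h_0$, and the three rotating terms. Hence

$$\|Y'\|^2\le5\big(c_0\gamma^3+Q(v-v^\circ)\big).$$

Lemmas 4.2 and 3.2(a) give

$$\begin{aligned}\bar\ell(v)&\le F\big(1+5K^2Q(v-v^\circ)\big)+\tfrac52kK^2c_0\gamma^3+C_1k/K\\&\le F\big(1+5K^2Q(v-v^\circ)\big)+2\varepsilon k .\end{aligned}$$

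Translating and rescaling $v$ yields $\bar Z\ge e^{-2\varepsilon\theta k}(5K^2)^{-d}Z_0$. By (10),

$$\bar s\le s_0+3\varepsilon. \tag{13}$$

**Step 4: fluctuations.** Let $X(v)=\operatorname{av}\ell(r_{v,\psi})-\bar\ell(v)$. By (11), $\bar\ell(v)$ is finite, so Theorem 4.1 applies to $r_{v,\psi}$ for almost every $\psi$. Jensen's inequality in $\psi$ gives

$$\mathbb E\,e^{\pm\theta X(v)}\le e^{C_0k\theta^2}=e^{\varepsilon\theta k}.$$

Let $\Pi$ be the deterministic probability measure $\bar Z^{-1}e^{-\theta\bar\ell(v)}dv$. Then

$$Z/\bar Z=\int e^{-\theta X}d\Pi,\qquad\bar Z/Z\le\int e^{\theta X}d\Pi,$$

where the inequality is again Jensen's. Both ratios have expectation at most $e^{\varepsilon\theta k}$. By Markov's inequality, $|s(\mathbf c,\mathbf c')-\bar s|\le2\varepsilon$ with probability at least $1-2e^{-\varepsilon\theta k}$.

On this event, (12) and (13) imply (5), because $5\varepsilon=\gamma/50$ and $\frac12\log(1+\gamma/4)\ge\gamma/10$. ∎

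## S5 Proofs of the Corollaries

**Corollary 4.6.** A source has PSD $\sigma$, so $M^{-1}\le\sigma\le M$. From $\Phi_x=\sigma BB^*$ we get $\|B\|\le M$ and $\|I-H\|\le M$. Lemma 2.2 gives condition 2 with $\gamma=\min\{1,\beta^2/M^2\}$.

For $S=pa(j)$,

$$H_{jS}=(\Phi_x)_{jS}(\Phi_x)_{SS}^{-1}=\frac1M(\Phi_x)_{jS}\sum_{n\ge0}\Big(I-\frac{(\Phi_x)_{SS}}M\Big)^n .$$

The series converges at rate $1-M^{-2}$. Keeping $O_{M,\beta}(1)$ terms approximates $H_{jS}$ to within $\sqrt{c_0\gamma^3}/(2M)$. Truncating the Fourier series of $\Phi_x$ at lag $m$ changes $\Phi_x$ by at most $2C_x\tau e^{-m/\tau}$. With $m=O(\tau\log(e\tau))$, substituting this truncation changes the finite sum by at most another $\sqrt{c_0\gamma^3}/(2M)$. Condition 3 therefore holds with $L=O(\tau\log(e\tau))$. Apply Theorem 4.5. ∎

**Corollary 4.7.** Let $\eta^2=c_0\gamma^3/(4\Lambda)$. Round the real and imaginary parts of each $\lambda_{js}$ toward zero, on a grid of mesh $\eta/(2L\tau)$. This preserves conjugate pairs and the bound on the moduli. The rounded denominator $\hat\alpha_j$ belongs to a known set $\mathcal A$ of real denominators with no zeros on the circle, and $\log|\mathcal A|\le CL\log(eL\tau\Lambda/\gamma)$. Moreover,

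$$|\alpha_j/\hat\alpha_j-1|\le(1+\eta/L)^L-1\le2\eta .$$

Hence $|(H_{j,pa(j)}-b_j/\hat\alpha_j)B_{pa(j)}|^2\le4\eta^2\Lambda=c_0\gamma^3$.

Attach a denominator $\alpha\in\mathcal A$ to each candidate. To compare $(\mathbf c,\alpha)$ with $(\mathbf c',\alpha')$, divide $h_0,h_1$ by $\alpha$ and $h_2,h_3$ by $\alpha'$ in (3). Then pass $r_{v,\psi}$ through the filter $\alpha\alpha'$. The result is computable from $2k+O(L)$ samples.

This last filtering only replaces $\mu$ by $|\alpha\alpha'|^2\mu$, in both directions of the comparison. Section S4 used only that the filters form a linear space of continuous real filters whose nonzero members have finitely many zeros. It therefore still applies, with Step 3 valid for exact triples that carry $\alpha=\hat\alpha_j$. Such candidates are unbeaten and beat every deficient candidate. Every unbeaten member of $\mathcal C(A)$ thus has an exact triple, and every exact triple occurs in an unbeaten member. This is all that the proof of Lemma 3.4 needs. The union bound gains a factor $|\mathcal A|^2$. ∎

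## S6 Proof of Theorem 5.1

Index the observations by $t=1,\dots,T$. By Fano's inequality, identifying one of $N\ge4$ equally likely graphs with error at most $1/4$ requires mutual information at least $\frac14\log N$. In the ensembles below all parents are sources, and condition 2 holds because $f(j,S)=1+\sum_{l\in pa(j)\setminus S}|H_{jl}|^2$ for $S\subseteq nd(j)$.

**Ensemble A.** Let nodes $1,\dots,p-1$ be sources, and let $x_p=\sqrt\gamma\sum_{l\in S}x_l+e_p$ for a uniformly random set $S$ of size $q$. Compare each model with the law in which $x_p$ is independent white noise of variance $1+q\gamma$. The KL divergence is $\frac T2\log(1+q\gamma)$, which bounds the mutual information. Since $\log\binom{p-1}q\ge q\log(ep/q)/C$, the first term is necessary.

**Ensemble B.** Take $\lfloor p/2\rfloor$ disjoint static edges of weight $\sqrt\gamma$, and reverse one of them chosen uniformly at random. The KL divergence from the unreversed model is

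$$\tfrac T2\big[1-2\gamma+(1+\gamma)^2-2\big]=T\gamma^2/2 .$$

Hence the third term is necessary.

**Ensemble C.** Let $q\ge2$ and suppose $T\le(q-1)L$. Let all nodes other than $p$ be sources, and set

$$x_p=\sum_{l<q}h_l\star x_l+\iota\,x_q+e_p,\qquad\iota\in\{0,1\}.$$

Choose $h_l=R(2L\delta_0+U_l)$, where $R\ge1$ and $\delta_0$ is the unit impulse. The coefficients of $U_l$ at lags $0,\dots,L-1$ are independent and uniform on $[-1,1]$. Then $|h_l(\omega)|\ge1$, so every realization belongs to the class.

Condition on all the noise sequences. The linear map $U\mapsto\big(\sum_lU_l\star x_l(t)\big)_{t\le T}$ is almost surely onto $\mathbb R^T$. Indeed, one of its $T\times T$ minors is a polynomial in the source values, and it is nonzero when each $x_l$ is an impulse at time $(l-1)L+1$. The image of $U$ therefore has a density.

Changing $\iota$ translates $x_p/R$ by $x_q/R$. Translation is continuous in $L^1$, so the conditional total variation distance between the two hypotheses tends to zero as $R\to\infty$. By dominated convergence, so does the unconditional distance. The two graphs cannot then be distinguished with error $1/4$. Hence $T>(q-1)L\ge qL/2$.

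For $q=1$, let $x_3(t)=x_l(t-L+1)+e_3(t)$ with $l\in\{1,2\}$, and let all other nodes be sources. If $T<L$, both choices give the observations the same law. Hence $T\ge L$.

Each of the three terms is necessary, and the theorem follows. ∎
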